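\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{Rejection-HJ-sampler: Posterior error estimates at a fixed observation for inverse problems of a class of nonlinear SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HJ-sampler infers the past of a stochastic differential equation (SDE) in $\R^n$ from a terminal observation, using an approximate control whose root-mean-square error is $\delta$. Its known error estimate is an average over observations and excludes state-dependent noise. We prove estimates at a fixed observation, for arbitrary priors. We treat smooth SDEs with bounded derivatives in two classes: uniformly elliptic, possibly state-dependent noise under a growth condition, and possibly degenerate additive noise with a Kalman structure. For elliptic noise and a Lipschitz feedback, the Wasserstein error of the HJ-sampler is at most of order $\delta$, $\delta\sqrt{\log(1/\delta)}$ and $\delta^{6/(n+4)}$ for $n=1$, $n=2$ and $n\ge3$, and these orders are attained. We then introduce the rejection-HJ-sampler. Given a lower bound on the evidence, its total variation error is of order $\delta$ in every dimension, for any measurable control of linear growth. For a Lipschitz feedback, so is its Wasserstein error. The correction uses neither the likelihood nor the prior, and it evaluates the control fewer than $600$ times on average. For elliptic noise, its relative entropy bound is optimal up to a power of the logarithm of the evidence. All results are in continuous time, and the error constants depend on the SDE and on $n$.
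\end{abstract}

\section{Introduction}

A common task in uncertainty quantification is to reconstruct the history of a random system from one measurement of its present state. When the system is an SDE $Y_t$, the likelihood is a transition density, which is seldom known in closed form. Meng, Zou, Darbon and Karniadakis~\cite{MZDK} avoid it by using the log transform. The posterior path given $Y_T=y$ is an optimally controlled process started at $y$. Its control $\nabla S$ comes from a Hamilton--Jacobi (HJ) PDE that does not involve $y$. Their HJ-sampler computes an approximation $\alpha$ of $\nabla S$ once, for instance by score matching, and reuses it for all observations.

Let $\delta^2$ be the mean-square error of $\alpha$ along the process $Y_t$. The error estimate in~\cite[Appendix C.3]{MZDK}, obtained by an informal adaptation of~\cite{KFL}, compares the exact and approximate posterior marginals $\rho_y$ and $\tilde\rho_y$. It gives
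\begin{equation}\label{eq:old}
\E\, W_2(\rho_{Y_T},\tilde\rho_{Y_T})^2\le C\delta^2,\qquad
\mathbb P\big(W_2(\rho_{Y_T},\tilde\rho_{Y_T})\ge a\big)\le C\delta^2/a^2,
\end{equation}
when the drift and $\alpha$ are Lipschitz and the noise does not depend on the state. State-dependent noise is left open there. More importantly, \eqref{eq:old} gives no guarantee at the one observation that is actually made. Under model misspecification, a principal application in~\cite{MZDK}, that observation is not even drawn from the law of $Y_T$.

In this work the observation $y$ is fixed, the prior is arbitrary, and the SDE satisfies the smoothness and nondegeneracy conditions of Assumption~\ref{ass}. These allow nonlinear drifts, state-dependent elliptic noise, and second-order equations with noise only in the velocity. We first determine what the HJ-sampler itself achieves. For elliptic noise and a Lipschitz feedback, its error at $y$ is $O(\delta^{6/(n+4)})$ when $n\ge3$, and the exponent is sharp. Without the Lipschitz condition, the error need not tend to zero with $\delta$.

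Our main result, Theorem~\ref{thm:main}, removes this loss by replacing a short initial piece of the path with a rejection step. Let $p(y)$ be the evidence, that is, the density of $Y_T$ at $y$. If the parameter $\Lambda$ of the algorithm is at least $\log(M/p(y))$, where $M$ is a constant of the SDE, then the posterior path law $P^y$ and the output law $\widehat P^y$ satisfy
\begin{equation}\label{eq:new}
\KL(P^y\,\|\,\widehat P^y)\le C\,\Lambda^{Q/2}\,\frac{\delta^2}{p(y)} .
\end{equation}
Here $Q=n$ for elliptic noise, $C$ depends only on the SDE and $n$, and $\alpha$ need only be measurable with linear growth. For a Lipschitz feedback the same order in $\delta$ holds for $W_2^2$ on path space. Thus the order that \eqref{eq:old} provides on average holds at each observation, with no logarithm of $\delta$.

The closest earlier result at a single observation that we know is due to Altekr\"uger, Hagemann and Steidl~\cite{AHS}. For conditional generators that are Lipschitz in the observation, and locally Lipschitz log-likelihoods, they turn an average $W_1$ error $\varepsilon$ into a pointwise error $O(\varepsilon^{1/(n+1)})$. Their argument, applied to a mean-square bound such as \eqref{eq:old}, gives the exponent $2/(n+2)$. Both of our samplers do better in every dimension. The estimates for score-based generative models in~\cite{KFL,CCLLSZ,Step,GMRR,CCDR} concern a reverse process with a random starting point, so they do not cover a start at a prescribed point. Our acceptance test is the Poisson test of~\cite{BPR} in the form used by Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR}, who feed it with clipped random line integrals of the score in order to remove discretization bias under Gaussian noise. We use it against a different error. What we add is a proposal on path space that needs no transition density, and the analysis at a fixed starting point.

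Section~\ref{sec:log} sets up the log transform at a fixed observation and states the a priori estimates. Section~\ref{sec:samplers} presents the two samplers and their errors. Section~\ref{sec:examples} gives examples that prove the lower bounds, and Section~\ref{sec:summary} discusses limitations. The upper bounds are proved in the appendices.

\section{The log transform at a fixed observation}\label{sec:log}

We consider the SDE
\[
dY_t=b(Y_t,t)\,dt+\sigma(Y_t,t)\,dW_t,\qquad t\in[0,T],
\]
in $\R^n$ and put $D=\sigma\sigma^T$. The noise level $\epsilon$ of~\cite{MZDK} is absorbed into $\sigma$. The prior, which is the law of $Y_0$, is any probability measure.

\begin{assumption}\label{ass}
The coefficients are smooth, $\sigma$ and all its derivatives are bounded, and all spatial derivatives of $b$ of order at least one are bounded. In addition, one of the following holds.
\begin{itemize}
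\item[(E)] $D$ is uniformly positive definite and $|b|\,|\nabla_xD|$ is bounded. In this case we set $Q=n$.
\item[(K)] $\sigma$ is constant and $b(x,t)=Ax+\sigma F(x,t)$, where $F$ has the regularity required of $b$ and $[\sigma,A\sigma,\dots,A^{n-1}\sigma]$ has rank $n$. In this case $Q\ge n$ is the order of vanishing at $\tau=0$ of $\det\Gamma_\tau$, where $\Gamma_\tau=\int_0^\tau e^{As}De^{A^Ts}ds$.
\end{itemize}
\end{assumption}

Assumption~\ref{ass} is in force throughout. Unless stated otherwise, positive constants $C,c_0$ depend only on the model $(b,\sigma,T,n)$ and may change from line to line. They do not depend on the prior, the control or the observation.

\subsection{The connection between the posterior and the uncontrolled process}

We use the reversed time $\tau=T-t$. Let $\sigma_\tau$, $D_\tau$, $\beta_\tau$ and $c_\tau$ be the functions
\[
\sigma,\qquad D,\qquad -b+\nabla\cdot D,\qquad -\nabla\cdot b+\tfrac12\textstyle\sum_{i,j}\partial_i\partial_jD_{ij},
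\]
evaluated at time $T-\tau$. Then $\beta_\tau$ is Lipschitz and $c_\tau$ is bounded. Let $u_\tau$ be the density of $Y_{T-\tau}$, so that $p=u_0$, and let $S(\cdot,\tau)=\log u_\tau$. With $\G=\beta_\tau\cdot\nabla+\frac12\Tr(D_\tau\nabla^2)$, the Fokker--Planck equation and its log transform are
\begin{equation}\label{eq:HJ}
\partial_\tau u+\G u+cu=0,\qquad \partial_\tau S+\G S+\tfrac12|\sigma^T\nabla S|^2+c=0 .
\end{equation}

A control $\alpha$ is \emph{admissible} if it is Borel and $|\alpha(x,\tau)|/(1+|x|)$ is bounded on $\R^n\times[0,\tau_1]$ for each $\tau_1<T$. These bounds enter none of our estimates. By Girsanov's theorem, the equation
\begin{equation}\label{eq:sde}
dZ_\tau=\big(\beta_\tau(Z_\tau)+D_\tau(Z_\tau)\alpha(Z_\tau,\tau)\big)d\tau+\sigma_\tau(Z_\tau)\,dW_\tau,\qquad Z_0=y,
\end{equation}
then determines a unique law $P^y_\alpha$ on $C([0,T);\R^n)$. This is the output of the HJ-sampler in continuous time.

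Write $\E_0$ for expectation under the uncontrolled law $P_0^y$. Let $k_\tau(y,z)$ be the transition density of $Y$ from $z$ at time $T-\tau$ to $y$ at time $T$. The Feynman--Kac formula for \eqref{eq:HJ} reads (see~\cite{MSS})
\begin{equation}\label{eq:FK}
\E_0\big[e^{\int_0^\tau c}\,\chi(Z_\tau)\big]=\int k_\tau(y,z)\chi(z)\,dz\qquad(\chi\ge0),
\end{equation}
where $\int_0^\tau c$ is taken along the path. Together with the Markov property and Bayes' formula, it shows that the law $P^y$ of $(Y_{T-\tau})_{\tau<T}$ given $Y_T=y$ satisfies
\begin{equation}\label{eq:post}
\frac{dP^y}{dP^y_0}\Big|_{[0,\tau]}=e^{\int_0^\tau c}\,\frac{u_\tau(Z_\tau)}{p(y)},\qquad
P^y(Z_\tau\in dz)=\frac{u_\tau(z)k_\tau(y,z)}{p(y)}\,dz .
\end{equation}
By It\^o's formula and Girsanov's theorem, $P^y$ is the law of \eqref{eq:sde} with the control $\nabla S$. This is the representation in~\cite{MZDK}; see also~\cite{HP}.

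The error of a control is measured by
\[
g=\nabla S-\alpha,\qquad \delta_\tau^2=\int|g(z,\tau)|^2u_\tau(z)\,dz,\qquad \delta^2=\int_0^T\delta_\tau^2\,d\tau ,
\]
and we assume $\delta<\infty$. For path laws, $W_2$ refers to the distance $\sup_{\tau<T}|Z_\tau-Z'_\tau|$. Bounds on $W_2$ or $\KL$ for paths imply the same bounds for every time marginal. This includes the posterior of $Y_0$ whenever the sampled paths extend continuously to $\tau=T$.

\subsection{A priori estimates for the HJ PDE}

Let $x_\tau$ solve $\dot x_\tau=\beta_\tau(x_\tau)$ with $x_0=y$. Gronwall's inequality bounds $\sup_{s\le\tau}|Z_s-x_s|$ under $P_0^y$ by a multiple of $\sup_{s\le\tau}|\int_0^s\sigma\,dW|$. Since $\sigma$ is bounded,
\begin{equation}\label{eq:subg}
\E_0\exp\Big(\sup_{s\le\tau}\frac{|Z_s-x_s|^2}{C\tau}\Big)\le2 .
\end{equation}
The next two statements are proved in Appendix~\ref{app:apriori} by known methods. The gradient bound is of Hamilton's type~\cite{Ham}.

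\begin{proposition}\label{prop:apriori}
The densities $u_\tau$, $\tau<T$, are smooth and positive. There are constants $K,M$, depending only on the model, such that
\begin{equation}\label{eq:kernel}
k_\tau(y,z)\le K\tau^{-Q/2}\exp\big(-|z-x_\tau|^2/(K\tau)\big),\qquad 0<\tau\le T,
\end{equation}
and such that, for every prior, the function $f=\log M-S$ satisfies
\begin{equation}\label{eq:ham}
f\ge1,\qquad |\nabla f|^2+|\nabla^2f|\le Kf\qquad\text{on }\R^n\times[0,T/2].
\end{equation}
\end{proposition}

We put $\Lambda_y=\log(M/p(y))\ge1$. Near the observation, $u$ varies on the length scale $\Lambda_y^{-1/2}$.

\begin{lemma}\label{lem:local}
There is $h_0>0$, depending only on the model, such that for $\Lambda\ge\Lambda_y$, $\tau\le h_0/\Lambda$ and $r=|z-x_\tau|$,
\[
|S(z,\tau)-\log p(y)|\le C(1+\Lambda r^2),\qquad f(z,\tau)\le C(\Lambda+r^2).
\]
\end{lemma}

\section{Bayesian sampling methods with guarantees at a fixed observation}\label{sec:samplers}

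The sampler feels the control error along the posterior path, through
\[
G(y,\tau)^2=\E_{P^y}|g(Z_\tau,\tau)|^2 .
\]
By \eqref{eq:post} and \eqref{eq:kernel},
\begin{equation}\label{eq:G}
\int G(y,\tau)^2p(y)\,dy=\delta_\tau^2,\qquad G(y,\tau)^2\le K\tau^{-Q/2}\frac{\delta_\tau^2}{p(y)} .
\end{equation}
The difficulty at a fixed observation is the singularity at $\tau=0$. The path starts in a small region, which carries almost no weight in $\delta$.

\subsection{HJ-sampler}

We say that the feedback is $L$-Lipschitz if $x\mapsto D_\tau(x)\alpha(x,\tau)$ is $L$-Lipschitz for each $\tau$. When $D$ does not depend on $x$, this follows from the Lipschitz condition on $\alpha$ used in~\cite{MZDK}.

\begin{theorem}\label{thm:plain}
Let Assumption~\ref{ass} hold, and let $\alpha$ be admissible with $L$-Lipschitz feedback. Put $\W(y)=W_2(P^y,P^y_\alpha)$. The following bounds hold with $C_L$ depending only on the model and $L$.
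\begin{enumerate}[(i)]
\item $\E\,\W(Y_T)^2\le C_L\delta^2$.
\item In case (E), for every $y$ with $d:=\delta/\sqrt{p(y)}\in(0,1]$,
\[
\W(y)\le C_L\begin{cases}
d,&n=1,\\
d\sqrt{1+\log(\Lambda_y/d)},&n=2,\\
\Lambda_y^{(n-2)/4}\,d^{\,6/(n+4)},&n\ge3.
\end{cases}
\]
\item If $Q\ge3$, then for all $a,m>0$,
\[
\mathbb P\big(\W(Y_T)\ge a,\ p(Y_T)\ge m\big)\le C_L\,m^{-2/(Q-2)}(\delta/a)^{2Q/(Q-2)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:plain}. Part (i) extends \eqref{eq:old} to state-dependent noise, and it needs only the standard synchronous coupling. Parts (ii) and (iii) are the new content. Section~\ref{sec:BM} shows that their orders in $\delta$ are attained for Brownian motion.

\subsection{Rejection-HJ-sampler}

By \eqref{eq:post}, the posterior on a short window $[0,\theta]$ depends on the prior only through $S(\cdot,\theta)$, and only up to an additive constant. Differences of $S$ are line integrals of $\nabla S$, and averages of line integrals are stable under $L^2$ errors. We therefore recover $S(\cdot,\theta)$ from $\alpha$, and solve the control problem on the window exactly by rejection. The time $\theta$ is random because $\delta$ does not control the error at any single time.

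Given $\Lambda\ge1$ and two small constants $\kappa_1,\kappa_2$, set
\[
\ell^2=\kappa_1/\Lambda,\qquad h=\kappa_2\ell^2 .
\]
Draw $\theta$ once, uniformly from $[h/2,h]$, and define
\[
V(z,\tau)=\Big(2-\frac\tau\theta\Big)\frac{|z-x_\tau|^2}{\ell^2},\qquad B(z)=1+V(z,\theta),\qquad
H=\partial_\tau V+\G V+\tfrac12|\sigma^T\nabla V|^2+c .
\]
Thus $H$ is the residual of $V$ in the HJ PDE \eqref{eq:HJ}, and it is explicit in terms of $b$ and $\sigma$. The algorithm has two stages.
\begin{enumerate}
\item \textbf{Rejection stage.} Repeat the following with fresh randomness until a path is accepted.
\begin{enumerate}[(a)]
\item Simulate \eqref{eq:sde} on $[0,\theta]$ with the control $\nabla V$, and put $z=Z_\theta$.
\item Draw $J$ from the Poisson law with mean $2B(z)$. For $j=1,\dots,J$, draw $U_j$ uniformly from the ball of radius $\ell$ about $x_\theta$ and $\xi_j$ uniformly from $[0,1]$. Let $I_j$ be the projection onto $[-B(z),B(z)]$ of
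\[
\alpha\big(U_j+\xi_j(z-U_j),\theta\big)\cdot(z-U_j).
\]
\item Accept the path with probability
\begin{equation}\label{eq:accept}
\exp\Big(\int_0^\theta H(Z_\tau,\tau)\,d\tau-1\Big)\prod_{j=1}^J\frac{B(z)+I_j}{2B(z)} .
\end{equation}
\end{enumerate}
\item \textbf{Continuation stage.} Continue the accepted path on $[\theta,T)$ by \eqref{eq:sde} with the control $\alpha$.
\end{enumerate}
Let $\widehat P^y$ be the law of the resulting path.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. There are $\kappa_1,\kappa_2\in(0,1]$ and $C$, depending only on the model, such that the following holds for every prior, every admissible $\alpha$, every $y\in\R^n$ and every $\Lambda\ge1$.
\begin{enumerate}[(i)]
\item The number \eqref{eq:accept} lies in $[0,1]$. In expectation, the rejection stage uses at most $e^5$ proposals and at most $4e^5<600$ evaluations of $\alpha$.
\item If $\Lambda\ge\Lambda_y$, then
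\[
\KL(P^y\,\|\,\widehat P^y)\le C\Lambda^{Q/2}\,\frac{\delta^2}{p(y)} .
\]
\item If $\Lambda\ge\Lambda_y$ and the feedback is $L$-Lipschitz, then, with $C_L$ depending only on the model and $L$,
\[
W_2(P^y,\widehat P^y)^2\le C_L\Big(1+\int_1^\Lambda s^{Q/2-2}ds\Big)\frac{\delta^2}{p(y)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Pinsker's inequality, (ii) gives a total variation error of order $\delta$.

\begin{rem}[Choice of $\Lambda$]
A single value of $\Lambda$ serves all observations with $p(y)\ge Me^{-\Lambda}$, however they were generated. A crude lower bound on the evidence is enough, since the bound enters the error only through its logarithm. The control is not retrained when $y$ changes.
\end{rem}

\section{Analytical examples}\label{sec:examples}

The first family of examples shows that Theorem~\ref{thm:plain} is sharp. The second gives a lower bound for every method that sees the prior only through $\alpha$.

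\subsection{Brownian motion with a Gaussian prior}\label{sec:BM}

Let $b=0$, $\sigma=I$, $T=1$ and $Y_0\sim\mathcal N(0,I)$. Then $\nabla S(x,\tau)=-x/(2-\tau)$, and under $P^y$ the law of $Z_\tau$ is $\mathcal N\big((1-\tau/2)y,\ \tau(1-\tau/2)I\big)$. Take $\alpha=\nabla S+\gamma\mathbf e_1$, where $\gamma\ge0$ is a bounded function and $\mathbf e_1$ is the first coordinate vector. Drive the sampler $\tilde Z$ and the exact process $Z$ by the same Brownian motion. Then
\[
\tilde Z_\tau-Z_\tau=\Delta_\tau\mathbf e_1,\qquad
\Delta_\tau=\int_0^\tau\frac{2-\tau}{2-s}\,\gamma(\tilde Z_s,s)\,ds .
\]
Comparing the means at $\tau=1$ gives
\begin{equation}\label{eq:mean}
\W(y)\ge\E\Delta_1\ge\frac12\int_0^1\E\,\gamma(\tilde Z_\tau,\tau)\,d\tau .
\end{equation}
The same lower bound holds for the $W_2$ error in the posterior of $Y_0$ alone. Let $0<\varrho\le1/4$. In the first three cases $\alpha$ is $2$-Lipschitz.

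\begin{enumerate}[(a)]
\item For $n=1$, the constant $\gamma=\delta$ gives $\W(y)\ge\delta/2$.

\item For $n=2$, let $y=0$ and $\gamma=\varrho^3\tau^{-1}(1-|x|/\sqrt\tau)_+\mathbf 1_{\{\tau\ge\varrho^2\}}$. Then $\delta^2\asymp\varrho^6\log(1/\varrho)$. For $\tau\ge\varrho^2$ we have $\Delta_\tau\le\varrho^3\log(\tau/\varrho^2)\le\sqrt\tau/8$, and $|Z_\tau|\le\sqrt\tau/2$ with probability at least $c_0$. So \eqref{eq:mean} gives $\W(0)\ge c_0\varrho^3\log(1/\varrho)\asymp\delta\sqrt{\log(1/\delta)}$.

\item For $n\ge3$, let $\gamma=(\varrho-|x|)_+\mathbf 1_{\{\tau\le\varrho^2\}}$. Then $\delta^2\asymp\varrho^{n+4}$ and $\Delta_\tau\le\varrho^3\le\varrho/16$. If $|y|\le\varrho/4$ and $\tau\le\varrho^2$, then $|Z_\tau|\le\varrho/2$ with probability at least $c_0$. Hence $\W(y)\ge a:=c_0\varrho^3\asymp\delta^{6/(n+4)}$. These observations have probability $\asymp\varrho^n\asymp(\delta/a)^{2n/(n-2)}$, and their evidence is bounded below. Thus both (ii) and (iii) of Theorem~\ref{thm:plain} are attained.

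\item For $n\ge4$, let $\gamma=\varrho^{-2}$ on the set $\{\tau\le\varrho^2,\ |(x_2,\dots,x_n)|\le\varrho\}$ and $\gamma=0$ elsewhere. Then $\delta^2\le C\varrho^{n-3}\to0$ as $\varrho\to0$. The last $n-1$ coordinates of $\tilde Z$ and $Z$ agree, so \eqref{eq:mean} gives $\E\Delta_1\ge c_0$ at $y=0$. Since $0\le\Delta_1\le1$, the test function $\arctan x_1$ shows that the total variation error also stays bounded below. For the same controls, the error of the rejection-HJ-sampler is $O(\delta)$ in total variation by Theorem~\ref{thm:main}(ii).
\end{enumerate}

No method improves on the order $\delta$ for $W_2$ in Theorem~\ref{thm:main}(iii). Indeed, the exact control for the prior $\mathcal N(0,I)$ has error at most $\delta$ for the prior $\mathcal N(\delta\mathbf e_1,I)$, and the two posterior means of $Y_0$ differ by $\delta/2$.

\subsection{Elliptic SDEs with atomic priors}

\begin{proposition}\label{prop:lower}
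Assume (E) and fix $y$. There are $c_0,m_0>0$, depending on the model and on $y$, with the following property. For all $\bar\delta>0$ and $0<m\le m_0$, there are two priors with evidence in $[m,2m]$, and one admissible control with $\delta\le\bar\delta$ under both, such that their posteriors $P^y_\pm$ satisfy
\[
\max_\pm\KL(P^y_\pm\,\|\,\widehat P)\ge c_0\min\{1,\bar\delta^2/m\}\qquad\text{for every law }\widehat P .
\]
For $b=0$, $\sigma=I$ and $T=1$, one may replace $\bar\delta^2/m$ by $\bar\delta^2\sqrt{\log(1/m)}/m$.
\end{proposition}

Hence Theorem~\ref{thm:main}(ii) is optimal up to the factor $\Lambda^{n/2}$ for every model in class (E). For one-dimensional Brownian motion it is optimal including that factor.

\begin{proof}
The function $k=k_T(y,\cdot)$ is continuous and positive, and it vanishes at infinity. Choose $z_1\ne z_2$ with $k(z_1)=k(z_2)=:m_0$, and a third point $z_3$ with $k(z_3)\le m$. Let $w=m/m_0$ and $0<s\le1/2$. Let the priors $\pi_\pm$ give these three points the masses $w(1\pm s)/2$, $w(1\mp s)/2$ and $1-w$. They have the same evidence, which lies in $[m,2m]$, and the posterior masses of $z_1$ differ by at least $s/2$. By the triangle inequality and Pinsker's inequality, the maximum in the statement is at least $s^2/8$.

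Take $\alpha=\nabla S^-$, the exact control for $\pi_-$. It is admissible, because \eqref{eq:ham} on the horizons $T,T/2,T/4,\dots$ makes $\sqrt f$ Lipschitz and so gives linear growth. The function $S^+-S^-$ is bounded, and \eqref{eq:HJ} gives
\[
(\partial_\tau+\G+D\nabla S^+\cdot\nabla)(S^+-S^-)=\tfrac12|\sigma^T\nabla(S^+-S^-)|^2 .
\]
Apply It\^o's formula along the reversed process with prior $\pi_+$. Ellipticity and the data processing inequality show that the error under $\pi_+$ satisfies
\begin{equation}\label{eq:debruijn}
c_0\delta^2\le\KL(\pi_+\|\pi_-)-\KL(p_+\|p_-)=\int\KL(\pi_+^z\|\pi_-^z)\,p_+(z)\,dz ,
\end{equation}
where $\pi^z_\pm$ is the posterior of $Y_0$ given $Y_T=z$. Since $\KL(\pi_+\|\pi_-)\le Cws^2$, we may take $s^2=\min\{1/4,c_0\bar\delta^2/m\}$.

For Brownian motion, let $\phi$ be the standard Gaussian density, and decrease $m_0$ if necessary. Take $w=1$ and $z_{1,2}=y\pm R\mathbf e_1$ with $\phi(R\mathbf e_1)=m$. The log-odds of $\pi^z_+$ and $\pi^z_-$ differ by at most $Cs$, so $\KL(\pi^z_+\|\pi^z_-)\le Cs^2\min_i\pi^z_+(z_i)$. The integral in \eqref{eq:debruijn} is therefore at most $Cs^2\int\min_i\phi(z-z_i)\,dz\le Cs^2m/R$. We may now take $s^2=\min\{1/4,c_0\bar\delta^2R/m\}$, and $R\asymp\sqrt{\log(1/m)}$.
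\end{proof}

\section{Summary}\label{sec:summary}

Under Assumption~\ref{ass}, the mean-square error of the control bounds the posterior error at each observation. For elliptic noise and a Lipschitz feedback, the HJ-sampler can lose a power of $\delta$ from dimension three on, and we identified that power. Given a lower bound on the evidence, one rejection step restores the order $\delta$, without the likelihood and with a bounded expected number of additional evaluations of the control.

Some limitations remain. As in the error estimate of~\cite{MZDK}, SDEs and time integrals are treated exactly, so discretization is not covered. We require more smoothness and nondegeneracy of the model than is stated there. Our constants are not uniform in $n$ or in the noise level. For $n\ge2$, the powers of $\log(1/p(y))$ in Theorem~\ref{thm:main}(ii) and Proposition~\ref{prop:lower} do not match. Partial observations and jump processes are not treated.

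\appendix

\section{Details of the a priori estimates}\label{app:apriori}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

This proof uses only $f\ge1$ and $|\nabla f|^2\le Kf$, and not the Hessian bound. Put $f_0=f(x_\tau,\tau)$. Since $\sqrt f$ is $\frac12\sqrt K$-Lipschitz in space,
\begin{equation}\label{eq:flip}
-\sqrt{Kf_0}\,r\le f(z,\tau)-f_0\le\sqrt{Kf_0}\,r+Kr^2/4 .
\end{equation}
By \eqref{eq:FK}, $e^{-\Lambda_y}=\E_0\exp(\int_0^\tau c-f(Z_\tau,\tau))$. The lower bound in \eqref{eq:flip} and \eqref{eq:subg} give $e^{-\Lambda_y}\le Ce^{-f_0+Cf_0\tau}$. For small $h_0$ this implies $f_0\le C\Lambda$, then $f_0\tau\le C$, and then $f_0\le\Lambda_y+C$. Jensen's inequality and the upper bound in \eqref{eq:flip} give $\Lambda_y\le f_0+C+C\sqrt{f_0\tau}\le f_0+C$. Inserting $|f_0-\Lambda_y|\le C$ in \eqref{eq:flip} proves both claims.\qed

\subsection{Proof of Proposition~\ref{prop:apriori} in case (E)}

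We use two published results.
\begin{itemize}
\item For bounded, uniformly elliptic, H\"older continuous noise and a Lipschitz drift, the transition density from $(z,s)$ to $(y,t)$ is continuous. It lies between constant multiples of two Gaussian densities, with variances proportional to $t-s$, evaluated at $\Psi_{t,s}(z)-y$. Here $\Psi$ is the flow of $b$ \cite[Theorem 1.2 and Remark 1.3]{MPZ}.
\item Consider a uniformly parabolic equation on a unit cylinder, with coefficients that are bounded and H\"older continuous in space uniformly in time. The spatial Hessian of a classical solution at the vertex of the cylinder is at most a constant times the supremum of its absolute value~\cite{Brandt}.
\end{itemize}
Since $\nabla\cdot D$ is bounded, Gronwall's inequality gives $|z-x_\tau|\le C|\Psi_{T,T-\tau}(z)-y|+C\tau$. The first result therefore yields \eqref{eq:kernel}, the positivity of $u$, and a constant $M$ with $u_\tau\le M/e$ for $\tau\le15T/16$. Smoothness follows from parabolic regularity.

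Let $\tau\le7T/8$, and let $z_s$ be the integral curve of $\beta$ with $z_\tau=z$. For $\varrho^2\le\min\{1,T/16\}$, the function $(w,s)\mapsto u_{\tau+\varrho^2s}(z_{\tau+\varrho^2s}+\varrho w)$ solves an equation covered by the second result, with uniform constants, because $\beta$ is Lipschitz. Hence
\begin{equation}\label{eq:schauder}
|\nabla^2u_\tau(z)|\le C\varrho^{-2}\sup\{u_s(z'):\ \tau\le s\le\tau+\varrho^2,\ |z'-z_s|\le\varrho\}.
\end{equation}
With a fixed $\varrho$, this shows that $\nabla^2u$ is bounded for $\tau\le7T/8$. As $u\ge0$, Taylor's formula gives $|\nabla u|^2\le Cu$ there. So $u\Theta$ is bounded there, where $\Theta=|\sigma^T\nabla f|^2$.

Let $\mathcal L=\partial_\tau+\G-D\nabla f\cdot\nabla$ be the space-time generator of the optimally controlled process. Equation \eqref{eq:HJ} says that $(\partial_\tau+\G)f=c+\Theta/2$, so $\mathcal Lf=c-\Theta/2$. Differentiating the first identity in space gives, with summation over repeated indices and $f_i=\partial_if$,
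\begin{align*}
\mathcal L\Theta={}&D_{kl}D_{ij}f_{ik}f_{jl}+2D_{kl}(\partial_kD_{ij})f_{il}f_j+\big((\partial_\tau+\G)D_{ij}\big)f_if_j\\
&+D_{ij}f_j\big(2\partial_ic-2\partial_i\beta\cdot\nabla f-(\partial_iD_{kl})f_{kl}\big).
\end{align*}
The first term is at least $c_0|\nabla^2f|^2$, and $(\partial_\tau+\G)D$ is bounded by (E). Young's inequality gives $\mathcal L\Theta\ge-C(1+\Theta)$.

Start the optimal process from $(z,\tau)$ with $\tau\le3T/4$, and run it for a time $T/8$. Along it, $e^{Cs}(1+\Theta)$ is a local submartingale. It is a true submartingale, since its product with the density in \eqref{eq:post} is bounded. Also, $\mathcal Lf=c-\Theta/2$ and $f\ge0$ imply $\E\int\Theta\,ds\le2f(z,\tau)+C$ by localization. Therefore
\[
1+\Theta(z,\tau)\le C\,\E\int_\tau^{\tau+T/8}\big(1+\Theta(Z_s,s)\big)ds\le Cf(z,\tau),
\]
which is the gradient bound for $\tau\le3T/4$.

Finally let $\tau\le T/2$. The argument of Appendix~\ref{app:local}, started from $(z,\tau)$ in place of $(y,0)$, bounds the supremum in \eqref{eq:schauder} by $Cu_\tau(z)$ when $\varrho^2=c_0/f(z,\tau)$. Thus $|\nabla^2u|\le Cfu$, and $|\nabla^2f|\le|\nabla^2u|/u+|\nabla f|^2\le Cf$.\qed

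\subsection{Proof of Proposition~\ref{prop:apriori} in case (K)}

Brackets with $b$ produce the columns of $A\sigma,A^2\sigma,\dots$ modulo the range of $\sigma$. H\"ormander's theorem~\cite{Hor} therefore gives smooth densities. For the bounds we use coupling by a change of measure, as in~\cite{GW}.

Fix an interval of length $s$ in reversed time. Let $Z$ be the uncontrolled process on it, started at $x$, and put $\mathcal T\chi(x)=\E[e^{\int c}\chi(Z_{\rm end})]$. For $\omega\in\R^n$, let $v_\tau$ be the control of least energy that steers $\dot\omega_\tau=-A\omega_\tau+\sigma v_\tau$ from $\omega$ to $0$ on this interval. Both $v_\tau$ and $\omega_\tau$ are linear in $\omega$, and
\[
\int|v|^2=\omega^T\Gamma_s^{-1}\omega,\qquad \sup_\tau|\omega_\tau|^2\le C\int|v|^2 .
\]
The process $Z_\tau+\omega_\tau$ solves the uncontrolled SDE with $dW$ replaced by $dW+a\,d\tau$, where
\[
a_\tau=v_\tau+F(Z_\tau+\omega_\tau,T-\tau)-F(Z_\tau,T-\tau).
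\]
It has the same endpoint as $Z$, and $\int|a|^2\le C\omega^T\Gamma_s^{-1}\omega$. Girsanov's theorem gives
\begin{equation}\label{eq:shift}
\begin{aligned}
\mathcal T\chi(x+\omega)&=\E\big[e^{\int c}\chi(Z_{\rm end})\,e^{\Xi(\omega)}\big],\\
\Xi(\omega)&=\int\big(c_\tau(Z_\tau+\omega_\tau)-c_\tau(Z_\tau)\big)d\tau-\int a\cdot dW-\frac12\int|a|^2d\tau .
\end{aligned}
\end{equation}
In particular, $u_\tau$ is positive everywhere because it is positive somewhere.

If $\omega^T\Gamma_s^{-1}\omega\le1$, then \eqref{eq:shift} and the Cauchy--Schwarz inequality give $(\mathcal T\chi(y))^2\le C\,\mathcal T(\chi^2)(y-\omega)$. Integrate over these $\omega$, which fill a volume of at least $c_0s^{Q/2}$. Since $\mathcal T$ preserves integrals by \eqref{eq:FK}, we get $(\mathcal T\chi(y))^2\le Cs^{-Q/2}\int\chi^2$. The same argument applies to the transition operator of $Y$, which increases integrals of nonnegative functions by at most a constant factor, again by \eqref{eq:FK}. So the transition density over a time $s$ has squared $L^2$ norm at most $Cs^{-Q/2}$ in either variable. The Chapman--Kolmogorov equation then bounds it pointwise by $Cs^{-Q/2}$.

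To obtain \eqref{eq:kernel}, write $k_\tau(y,z)$ as an integral over the position $w$ at the middle time. Let $z'$ be the image of $z$ under the flow of $b$ up to that time. Then $|z'-x_{\tau/2}|\ge c_0|z-x_\tau|$, so every $w$ is at distance at least $c_0|z-x_\tau|/2$ from $z'$ or from $x_{\tau/2}$. On each of these two regions, bound one factor by $C\tau^{-Q/2}$. Bound the integral of the other by the Gaussian tail from \eqref{eq:subg} or from its analogue for $Y$. This proves \eqref{eq:kernel}.

Choose $M$ with $u_\tau\le M/e$ for $\tau\le3T/4$. For $\tau\le T/2$, apply \eqref{eq:shift} on $[\tau,\tau+T/4]$ with $\chi=u_{\tau+T/4}$. It gives $u_\tau(x+\omega)/u_\tau(x)=\E'e^{\Xi(\omega)}$, where the probability behind $\E'$ has density at most $Ce^{f(x,\tau)}$. The derivatives of $F$ and $c$ are bounded, so we may differentiate twice at $\omega=0$:
\[
\nabla u/u=\E'\nabla\Xi,\qquad \nabla^2u/u=\E'\big[\nabla^2\Xi+\nabla\Xi\,\nabla\Xi^T\big].
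\]
Each entry of $\nabla\Xi(0)$ and $\nabla^2\Xi(0)$ is a bounded variable plus an It\^o integral with a bounded integrand. Hence $X=|\nabla\Xi(0)|^2+|\nabla^2\Xi(0)|$ satisfies $\E e^{c_0X}\le C$. Jensen's inequality gives $c_0\E'X\le\log\E'e^{c_0X}\le f(x,\tau)+C$, which proves \eqref{eq:ham}.\qed

\section{Error estimation for HJ-sampler}\label{app:plain}

We use the following standard stability estimate. Here $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

\begin{lemma}\label{lem:coupling}
Let $d\Delta=(A_\tau+\gamma_\tau)d\tau+\Sigma_\tau dW$ on a subinterval of $[0,T)$ that starts at $\tau_0$. Suppose that $\Delta\cdot A\le K'|\Delta|^2$ and that the Hilbert--Schmidt norm of $\Sigma$ is at most $K'|\Delta|$. Then, for $q\ge2$,
\[
\big\|\sup|\Delta|\big\|_q\le C(q,K',T)\Big(\|\Delta_{\tau_0}\|_q+\Big\|\int|\gamma|\,d\tau\Big\|_q\Big).
\]
\end{lemma}

\begin{proof}
Let $\Delta^*_\tau$ be the running supremum of $|\Delta|$. By stopping, we may assume that it lies in $L^q$. It\^o's formula bounds $|\Delta_\tau|^2$ by $|\Delta_{\tau_0}|^2+2\Delta_\tau^*\int|\gamma|+C\int|\Delta|^2$ plus a martingale whose bracket is at most $C(\Delta_\tau^*)^2\int|\Delta|^2$. The Burkholder--Davis--Gundy inequality in $L^{q/2}$ and Young's inequality give
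\[
\|\Delta^*_\tau\|_q^2\le C\|\Delta_{\tau_0}\|_q^2+C\Big\|\int|\gamma|\Big\|_q^2+C\int_{\tau_0}^\tau\|\Delta_s^*\|_q^2\,ds .
\]
Gronwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
In this proof, constants may depend on $L$. Drive the exact process $Z$ and the sampler $\tilde Z$ by the same Brownian motion. Their drifts differ by $(Dg)(Z_\tau,\tau)$ plus an increment of the Lipschitz function $\beta+D\alpha$. Lemma~\ref{lem:coupling}, Minkowski's inequality and \eqref{eq:G} give, for $0\le h\le T$ and $d=\delta/\sqrt{p(y)}$,
\begin{equation}\label{eq:split}
\W(y)\le C\int_0^TG(y,\tau)\,d\tau\le C\int_0^hG(y,\tau)\,d\tau+Cd\Big(\int_h^T\tau^{-Q/2}d\tau\Big)^{1/2}.
\end{equation}
By \eqref{eq:G}, the variable $\int_0^hG(Y_T,\tau)d\tau$ has second moment at most $h\delta^2$. Taking $h=T$ proves (i).

For (iii), let $h$ be the smaller of $T$ and $C'(\delta/(a\sqrt m))^{4/(Q-2)}$. For large $C'$, the last term of \eqref{eq:split} is at most $a/2$ whenever $p(y)\ge m$. Chebyshev's inequality bounds the probability in (iii) by $Ch\delta^2/a^2$, as required.

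For (ii) with $n=1$, take $h=0$. Now let $n\ge2$, $\Lambda=\Lambda_y$ and $\tau\le h\le h_1/\Lambda$, where $h_1\le\min\{1,h_0\}$. Fix $z$ and put $r=|z-x_\tau|$. On the ball of radius $\sqrt h$ about $z$, Lemma~\ref{lem:local} and \eqref{eq:ham} show that $u_\tau\ge p(y)e^{-C(1+\Lambda r^2)}$ and that $Dg$ is $C\Lambda(1+\Lambda r^2)$-Lipschitz. Comparing $Dg$ at $z$ with its root mean square on this ball yields
\[
|(Dg)(z,\tau)|\le Ce^{C\Lambda r^2}\Big(\Lambda\sqrt h+h^{-n/4}\frac{\delta_\tau}{\sqrt{p(y)}}\Big).
\]
By ellipticity, the same bound holds for $|g|$. By \eqref{eq:post} and Lemma~\ref{lem:local}, the density of $P^y$ with respect to $P_0^y$ on $[0,\tau]$ is at most $C\exp(C\Lambda|Z_\tau-x_\tau|^2)$. So for small $h_1$, \eqref{eq:subg} shows that the exponential factor above has a bounded second moment under $P^y$. Hence
\[
\int_0^hG(y,\tau)\,d\tau\le C\big(\Lambda h^{3/2}+h^{(2-n)/4}d\big).
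\]
Insert this in \eqref{eq:split} and choose $h=h_1d^{4/(n+4)}/\Lambda$. Then $\Lambda h^{3/2}\le d^{6/(n+4)}$ and $h^{(2-n)/4}d=C\Lambda^{(n-2)/4}d^{6/(n+4)}$. The last term of \eqref{eq:split} is at most $Ch^{(2-n)/4}d$ for $n\ge3$, and it equals $Cd\sqrt{\log(T/h)}$ for $n=2$. This proves (ii).
\end{proof}

\section{Error estimation for rejection-HJ-sampler}\label{app:main}

We prove Theorem~\ref{thm:main}. The constant $\kappa_1$ is fixed in Appendix~\ref{app:potential}, independently of $\kappa_2$. We take $\kappa_2\le h_0$ so small that $h\sup|c|\le1$. For any given $j$, \eqref{eq:subg} shows that
\begin{equation}\label{eq:moments}
\E_0\exp\Big(j\sup_{\tau\le\theta}|Z_\tau-x_\tau|^2/\ell^2\Big)\le2
\end{equation}
once $\kappa_2$ is small. We use \eqref{eq:moments} for finitely many $j$, which depend on the model but not on $\kappa_2$ or $L$. The time $\theta$ is held fixed until we average over it.

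\subsection{The accepted law and the cost}

The Lipschitz bound on $\beta$, the bounds on $\sigma$ and $c$, and $\ell\le1$ give
\[
H(z,\tau)\le\Big(\frac C{\ell^2}-\frac1\theta\Big)\frac{|z-x_\tau|^2}{\ell^2}+\frac C{\ell^2}\le\frac1\theta\qquad(\tau\le\theta)
\]
for small $\kappa_2$. Hence \eqref{eq:accept} lies in $[0,1]$.

Let $\varphi(z)$ be the mean of $I_1$ given the endpoint $z$, so that $|\varphi|\le B$. By the generating function of the Poisson law, the product in \eqref{eq:accept} has conditional mean $e^{\varphi(z)-B(z)}$. Girsanov's theorem and It\^o's formula for $V$ give, on $[0,\theta]$,
\[
\frac{dP^y_{\nabla V}}{dP_0^y}=\exp\Big(B(Z_\theta)-1-\int_0^\theta(H-c)\,d\tau\Big).
\]
The product of this density and the conditional acceptance probability is $\exp(-2+\int_0^\theta c+\varphi(Z_\theta))$. Thus the accepted path has the law $\widehat P_\theta$ given by
\begin{equation}\label{eq:accepted}
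\frac{d\widehat P_\theta}{dP^y_0}=\frac1{\mathcal Z(\varphi)}\exp\Big(\int_0^\theta c+\varphi(Z_\theta)\Big),\qquad
\mathcal Z(\varphi)=\E_0\exp\Big(\int_0^\theta c+\varphi(Z_\theta)\Big),
\end{equation}
and each proposal is accepted with probability $e^{-2}\mathcal Z(\varphi)$.

For small $\kappa_2$ we have $|D\nabla V(z,\tau)|\le|z-x_\tau|/h$. The Gronwall argument behind \eqref{eq:subg} then applies to the proposal as well. So $\E B(Z_\theta)\le1+C\kappa_2\le2$ under both $P_0^y$ and $P^y_{\nabla V}$. Jensen's inequality and \eqref{eq:moments} give
\begin{equation}\label{eq:Z}
e^{-3}\le\mathcal Z(\varphi)\le2e^2\qquad\text{whenever }|\varphi|\le B .
\end{equation}
The expected number of proposals is therefore at most $e^5$. Each proposal uses at most $4$ evaluations of $\alpha$ on average, and Wald's identity proves (i).

\subsection{The error in the recovered value function}\label{app:potential}

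From now on $\Lambda\ge\Lambda_y$. Write $z=x_\theta+\ell w$, so that $B(z)=1+|w|^2$. By Lemma~\ref{lem:local} and \eqref{eq:ham},
\[
\ell\,|\nabla S(z,\theta)|\le C\sqrt{\kappa_1}\,(1+|w|)\le\tfrac14(1+|w|),
\]
where the last inequality fixes $\kappa_1$. Let $(U,\xi)$ be distributed as $(U_1,\xi_1)$. The exact integrand $I_*=\nabla S(U+\xi(z-U),\theta)\cdot(z-U)$ then satisfies
\[
|I_*|\le\tfrac14(2+|w|)(1+|w|)\le B(z).
\]
Its mean is $\varphi_*(z)=S(z,\theta)-\E S(U,\theta)$. By \eqref{eq:post}, the restriction $P_\theta$ of $P^y$ to $[0,\theta]$ is given by \eqref{eq:accepted} with $\varphi_*$ in place of $\varphi$.

Put $\zeta=\varphi-\varphi_*$, so that $|\zeta|\le2B$. Set
\[
q=2+\frac1n,\qquad \eta^2=\ell^{2-Q}\,\frac{\delta_\theta^2}{p(y)} .
\]
We claim that for any given $j$, once $\kappa_2$ is small,
\begin{equation}\label{eq:zeta}
\E_0\big[e^{jB(Z_\theta)}|\zeta(Z_\theta)|^q\big]\le C\eta^q .
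\end{equation}
The gain from the exponent $2$ to $q>2$ will be needed for the Wasserstein bound.

Projection onto $[-B,B]$ does not increase the distance to $I_*$. Hence $|\zeta(z)|\le\E\big[|g(U+\xi(z-U),\theta)|\,|z-U|\big]$. Polar coordinates about $z$, as in~\cite[Lemma 7.16]{GT}, give
\[
|\zeta(z)|\le C(1+|w|)^n\int_{|w'|\le1+|w|}\frac{\ell\,|g(x_\theta+\ell w',\theta)|}{|w-w'|^{n-1}}\,dw' .
\]
Let $\tilde g(w')$ be the value of $\ell\,|g(\cdot,\theta)|\sqrt{u_\theta/p(y)}$ at $x_\theta+\ell w'$. Then $\int\tilde g^2=\ell^{2-n}\delta_\theta^2/p(y)$. By Lemma~\ref{lem:local}, $u_\theta/p(y)\ge e^{-C(1+|w'|^2)}$ at that point. With $\Phi(w)=|w|^{1-n}e^{-|w|^2}$, it follows that
\[
|\zeta(z)|\le Ce^{C_1|w|^2}(\Phi*\tilde g)(w),
\]
where $C_1$ does not depend on $\kappa_2$. Define $s$ by $1/s=1/2+1/q$. Then $1/s>1-1/n$, so $\Phi\in L^s(\R^n)$, and Young's convolution inequality gives $\|\Phi*\tilde g\|_{L^q}\le C\|\tilde g\|_{L^2}$.

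By \eqref{eq:FK} and \eqref{eq:kernel}, the density of $(Z_\theta-x_\theta)/\ell$ under $P_0^y$ is at most $C\ell^nh^{-Q/2}e^{-|w|^2/(K\kappa_2)}$. Take $\kappa_2$ with $1/(K\kappa_2)\ge j+qC_1$. The left side of \eqref{eq:zeta} is then at most
\[
C\ell^{n-Q}\big(\ell^{2-n}\delta_\theta^2/p(y)\big)^{q/2}.
\]
Since $\ell^{n-Q}\ge1$ and $q/2\ge1$, this proves \eqref{eq:zeta}.

\subsection{The relative entropy bound}

By \eqref{eq:Z}, both $P_\theta$ and $\widehat P_\theta$ have densities at most $Ce^{B(Z_\theta)}$ with respect to $P_0^y$. Their ratio is
\[
\psi=\frac{d\widehat P_\theta}{dP_\theta}=\frac{e^{\zeta(Z_\theta)}}{a},\qquad a=\E_{P_\theta}e^{\zeta(Z_\theta)}=\frac{\mathcal Z(\varphi)}{\mathcal Z(\varphi_*)},
\]
and $\psi\le Ce^{2B}$. By \eqref{eq:zeta}, $|a-1|\le\E_{P_\theta}[e^{2B}|\zeta|]\le C\eta$. Since $|1/\psi-1|\le e^{2B}(|a-1|+|\zeta|)$, the estimates \eqref{eq:moments} and \eqref{eq:zeta} give
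\begin{equation}\label{eq:psi}
\|1/\psi-1\|_{L^q(\widehat P_\theta)}\le C\eta .
\end{equation}
Relative entropy is at most the $\chi^2$ divergence, so $\KL(P_\theta\|\widehat P_\theta)\le C\eta^2$.

After time $\theta$, the two processes have the same noise coefficient, and their drifts differ by $\sigma\sigma^Tg$. By the chain rule for relative entropy, Girsanov's theorem and \eqref{eq:G}, the continuation stage adds at most
\[
\frac12\int_\theta^T\E_{P^y}|\sigma_\tau^Tg(Z_\tau,\tau)|^2d\tau\le Ch^{-Q/2}\frac{\delta^2}{p(y)} .
\]
Averaging over $\theta$ gives
\begin{equation}\label{eq:avg}
\E_\theta\,\eta^2\le\frac{2\ell^{2-Q}}{h}\,\frac{\delta^2}{p(y)}\le C\Lambda^{Q/2}\frac{\delta^2}{p(y)} .
\end{equation}
The law $\widehat P^y$ is a mixture over $\theta$, so convexity of relative entropy proves (ii).

\subsection{The Wasserstein bound}

We first couple the two laws on $[0,\theta]$. On Wiener space, let $Z$ be the strong solution of \eqref{eq:sde} with the control $\nabla S$. Multiply the Wiener measure by $\psi$, and take all norms and expectations below under the new measure. Then $Z$ has the law $\widehat P_\theta$.

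By martingale representation and Girsanov's theorem, there is an adapted process $v$ with two properties. The process $\widehat W=W-\int v\,d\tau$ is a Brownian motion, and the martingale $N_\tau=\E[1/\psi\mid\mathcal F_\tau]$ satisfies $N_0=1$ and $dN=-Nv\cdot d\widehat W$. Therefore
\[
\int_0^\theta|v|\,d\tau\le\sqrt h\;\langle N\rangle_\theta^{1/2}\,\sup_{\tau\le\theta}N_\tau^{-1}.
\]
The Burkholder--Davis--Gundy and Doob inequalities, together with \eqref{eq:psi}, give $\|\langle N\rangle_\theta^{1/2}\|_q\le C\eta$. By Jensen's inequality, $N_\tau^{-1}\le\E[\psi\mid\mathcal F_\tau]$. So Doob's inequality and \eqref{eq:moments} bound any given moment of $\sup N^{-1}$. With $q'=(2+q)/2\in(2,q)$, H\"older's inequality yields
\[
\Big\|\int_0^\theta|v|\,d\tau\Big\|_{q'}\le C\sqrt h\,\eta .
\]

Let $Z'$ solve \eqref{eq:sde} with the control $\nabla S$, driven by $\widehat W$. It has the law $P_\theta$. The process $Z$ solves the same equation with the additional drift $\sigma v$. By Lemma~\ref{lem:local} and \eqref{eq:ham}, the Lipschitz constant of $\beta+D\nabla S$ on the segment from $Z_\tau$ to $Z'_\tau$ is at most
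\[
\lambda_\tau=C\big(\Lambda+|Z_\tau-x_\tau|^2+|Z'_\tau-x_\tau|^2\big).
\]
Lemma~\ref{lem:coupling} thus applies to $\Delta_\tau=e^{-\int_0^\tau\lambda}(Z_\tau-Z'_\tau)$ and gives $\|\sup|\Delta|\|_{q'}\le C\sqrt h\,\eta$. The laws of $Z$ and $Z'$ have densities at most $Ce^B$ with respect to $P_0^y$, and $h\Lambda\le1$. Hence \eqref{eq:moments} bounds any given moment of $e^{\int_0^\theta\lambda}$. Since $q'>2$, H\"older's inequality gives
\[
\E\sup_{\tau\le\theta}|Z_\tau-Z'_\tau|^2\le Ch\eta^2 .
\]

From time $\theta$ on, continue $Z$ with the control $\alpha$ and $Z'$ with the control $\nabla S$, using one new Brownian motion for both. By the Markov property, $Z'$ has the law $P^y$. As in \eqref{eq:split}, Lemma~\ref{lem:coupling} and \eqref{eq:G} give
\[
\E\sup_{\tau<T}|Z_\tau-Z_\tau'|^2\le C_L\Big(h\eta^2+\frac{\delta^2}{p(y)}\int_{h/2}^T\tau^{-Q/2}d\tau\Big).
\]
Averaging over $\theta$ produces a coupling of $\widehat P^y$ and $P^y$. By \eqref{eq:avg}, $h\,\E_\theta\eta^2\le C\Lambda^{Q/2-1}\delta^2/p(y)$. Both $\Lambda^{Q/2-1}$ and $\int_{h/2}^T\tau^{-Q/2}d\tau$ are at most $C(1+\int_1^\Lambda s^{Q/2-2}ds)$. This proves (iii).\qed

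\end{document}
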